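\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\hat{\widehat}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\sdim}{\operatorname{sdim}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\Large Which Regression Models Allow Distribution-Free Ranking?}

\medskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Suppose that $n$ units with responses $Y_i=f_o(X_i)+\eps_i$ are to be ranked by
their adjusted performances $\eps_i$. The function $f_o$ belongs to a model $\FF$
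which is closed under addition of constants but otherwise arbitrary. The
$\eps_i$ are independent with a common, completely unknown continuous
distribution. We determine the models for which the ranking can be recovered
uniformly over designs, regression functions and error distributions, provided
the procedure has to tolerate disturbances of each $\eps_i$ by a small fraction
of the distance to its nearest neighbour. The criterion is finiteness of a
scale-free combinatorial dimension. If it is finite, the minimax proportion of
misordered pairs decays like a power of $n$. If it is infinite, this proportion
is at least $1/8$ for every $n\ge2$, however small the positive tolerance. The
exponent can be arbitrarily close to zero. For undisturbed Gaussian errors we
obtain a different criterion, and there are models which allow consistent
ranking under Gaussian errors but not under general ones. We also give
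finite-sample confidence bounds for the ranking errors of arbitrary fits.
\end{abstract}

%=====================
\section{Introduction}
%=====================

Hospitals, schools or service areas are often compared after their raw results
$Y_i$ have been adjusted for circumstances $X_i\in\XX$ which they cannot
influence. One postulates that
\[
	Y_i \ = \ f_o(X_i)+\eps_i \quad\text{for } 1\le i\le n
\]
with $f_o$ in some model $\FF$, fits a function $\hat f\in\FF$, and publishes the
ranks $\hat R_i$ of the residuals $Y_i-\hat f(X_i)$. The quantities of real
interest are the ranks $R_i$ of the errors $\eps_i$.

D\"umbgen (2016) points out that any such fit absorbs part of the performances.
For linear models, least squares and Gaussian errors he computes the resulting
ranking errors exactly, and he treats other smooth error densities
heuristically. Classical work on residuals and their ranks, such as Koul (1969),
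Gutenbrunner and Jure\v{c}kov\'a (1992) or Mammen (1996), also assumes a linear
model and a regular error distribution. In practice one may prefer to adjust
with trees, sparse regression or neural networks, and little is known in advance
about the distribution of the performances. This raises the question which models
leave enough of the performances in the data to rank the units, whatever their
distribution.

Our answer is, roughly, that a model can be used if, and only if, it cannot
imitate noise. There are just two ways in which a model can do that. It may
switch many units freely between two levels, or it may permute many levels
freely among the units. We impose no moment, smoothness or symmetry condition on
the errors and no boundedness or linearity on $\FF$. The `only if' part concerns
procedures which tolerate arbitrarily small disturbances of the errors.

Section~\ref{sec:Dichotomy} contains the precise statement and the ranking
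procedure. In Section~\ref{sec:Gauss} we show that only the first obstruction
matters for Gaussian errors, and that the second one can produce arbitrarily slow
polynomial rates. Section~\ref{sec:Confidence} provides confidence bounds and the
rate $n^{-1/2}$ for Vapnik--Chervonenkis models. The proofs are collected in
Section~\ref{sec:Proofs}.

%==========================================
\section{Cubes, shuffles and a dichotomy}
\label{sec:Dichotomy}
%==========================================

Let $\FF$ be a nonempty set of functions $\XX\to\R$ such that $f+c\in\FF$ for all
$f\in\FF$ and $c\in\R$. This is natural, because the location of the errors is
unknown. The design $\X=(X_i)_{i=1}^n$ is fixed, and
$\FF(\X):=\{(f(X_i))_{i=1}^n:f\in\FF\}$.

\paragraph{The ranking risk.}
Let $\eps_1,\ldots,\eps_n$ be independent with a common continuous distribution.
For a tolerance $\gamma\ge0$ we observe
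\begin{equation}
\label{eq:model}
	Y_i \ = \ f_o(X_i)+\eps_i+\delta_i
	\quad\text{with}\quad
	|\delta_i| \ \le \ \gamma\min_{j\ne i}|\eps_i-\eps_j| .
\end{equation}
Subject to this bound, the disturbances $\delta_i$ may depend on the errors in
any way. For $\gamma<1/2$ they do not change the ranking, and $\gamma=0$ is the
usual regression model. Let $L(\hat R,R)$ be the proportion of the $\binom n2$
pairs of units which the permutations $\hat R$ and $R$ order differently. Random
guessing gives $\Ex L=1/2$. We study
\[
	M_n(\FF,\gamma) \ := \ \sup_{\X\in\XX^n}\ \inf_{\hat R}\ \sup\ \Ex L(\hat R,R) .
\]
The infimum is over all rankings computed from $(\X,\Y)$. The inner supremum is
over $f_o\in\FF$, the error distribution and the disturbances.

\paragraph{Two patterns.}
Call two compact intervals \textsl{separated} if they are disjoint and neither is
more than twice as long as the gap between them. Let $f_*\in\FF$ and
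$x_1,\ldots,x_d\in\XX$. We say that they form
\begin{itemize}
\item a \textsl{$d$-cube} if there are separated intervals $J_0,J_1$ such that for
every $s\in\{0,1\}^d$ some $f\in\FF$ satisfies $f(x_i)-f_*(x_i)\in J_{s_i}$ for all
$i$;
\item a \textsl{$d$-shuffle} if there are pairwise separated intervals
$J_1,\ldots,J_d$ such that for every permutation $\pi$ some $f\in\FF$ satisfies
$f(x_i)-f_*(x_i)\in J_{\pi(i)}$ for all $i$.
\end{itemize}
The \textsl{shuffling dimension} $\sdim(\FF)$ is the supremum of all $d$ for which
$\FF$ has a $d$-cube or a $d$-shuffle. It does not refer to any unit of
measurement, and the intervals of a shuffle may have very different orders of
magnitude.

\begin{Theorem}
\label{thm:main}
\textbf{(a)} Suppose that $\sdim(\FF)<d$ for an integer $d\ge2$. Then
\[
	M_n(\FF,\gamma) \ \le \ C_d\,n^{-c/d^6}
	\quad\text{for all } n\ge2 \text{ and } 0\le\gamma\le1/5 ,
\]
where $c>0$ is universal and $C_d$ depends only on $d$.

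\noindent
\textbf{(b)} Suppose that $\sdim(\FF)=\infty$. Then
\[
	M_n(\FF,\gamma) \ \ge \ 1/8
	\quad\text{for all } n\ge2 \text{ and } \gamma>0 .
\]
If $\FF$ has arbitrarily large cubes, this holds for $\gamma=0$ as well.
\end{Theorem}

Thus a risk below $1/8$ for a single sample size and a single $\gamma>0$ already
forces a polynomial rate. Part~(a) remains true for exchangeable errors without
ties. For $\gamma=0$ the theorem leaves one case undecided, namely models with
bounded cubes but unbounded shuffles.

\paragraph{The procedure.}
Let $\kappa(x):=e^{-|x|}$. The concentration of a vector $r\in\R^n$ at scale
$\sigma>0$ is
\[
	Q_\sigma(r) \ := \ \frac1{n^2}\sum_{i,j=1}^n\kappa\Bigl(\frac{r_i-r_j}{\sigma}\Bigr) .
\]
For a single $\sigma$ this is a minimum error entropy criterion in the sense of
Erdogmus and Principe (2002). An ordered pair $(i,j)$ with $r_i\ne r_j$ is called
\textsl{$\tau$-sparse for $r$} if at least one of the two closed intervals with
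centres $r_i,r_j$ and radius $|r_i-r_j|/4$ contains fewer than $\tau n$ components
of $r$. Put
\begin{equation}
\label{eq:parameters}
	\alpha:=\frac1{31d^2} , \qquad
	\rho:=\frac1{\lceil n^{\alpha/20}\rceil} , \qquad
	t:=\rho^{\alpha/54} .
\end{equation}
Fix a countable dense subset $\Theta$ of $\FF(\X)$ and consider the residual
vectors $\Y-\theta$, $\theta\in\Theta$. Such a vector $r$ is \textsl{acceptable} if
the following holds for every competing residual vector $r'$:
\begin{itemize}
\item[(A)] $Q_\sigma(r')\le Q_\sigma(r)+\sqrt\rho$ for all $\sigma\in\{2^k:k\in\Z\}$.
\item[(B)] At most $t^{\alpha/2}n^2$ pairs are $t$-sparse for $r$ and satisfy
$|r_i'-r_j'|\le|r_i-r_j|/2$.
\end{itemize}
We rank the first acceptable residual vector in some enumeration of $\Theta$,
breaking ties by index. If there is none, we rank $\Y$.

Condition (A) asks for residuals which are almost as concentrated as possible, at
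all scales simultaneously. It controls the scales which are shared by many pairs.
But the pairs may be spread over so many orders of magnitude that no single scale
carries much weight, and condition (B) covers that case. The procedure serves to
prove Theorem~\ref{thm:main}. We do not claim that it is computationally feasible
or that the exponent $c/d^6$ is optimal.

\paragraph{Related dimensions.}
Combinatorial characterisations of this type go back to Vapnik and Chervonenkis
(1971). For bounded real functions, uniform laws of large numbers and agnostic
learning are governed by the fat-shattering dimension; see Alon et al.\ (1997)
and Bartlett et al.\ (1996). The latter authors also use observation noise to
prevent a function from revealing its identity through insignificant digits, and
our tolerance $\gamma$ plays a similar role. In that theory accuracy is measured
on a fixed scale, whereas here the relevant scales are set by the unknown error
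distribution. Our treatment of cubes borrows from the theory of partial concept
classes of Alon et al.\ (2021). We are not aware of an earlier characterisation
for the recovery of errors or their ranks.

%==================================================
\section{Gaussian errors are not the worst case}
\label{sec:Gauss}
%==================================================

In this section there are no disturbances, i.e.\ $\gamma=0$.

\begin{Theorem}
\label{thm:Gauss}
Let $\eps_i\sim\mathcal N(0,\sigma^2)$. If the cubes of $\FF$ have bounded size,
then any fit whose residual sum of squares is within a factor $1+1/n$ of the
infimum satisfies $L(\hat R,R)\to0$ in probability, uniformly in $\X$, $f_o$ and
$\sigma>0$. Otherwise, for every $n\ge2$ there are a design and a value of $\sigma$
such that $\sup_{f_o}\Ex L(\hat R,R)\ge c_0$ for every procedure, even if it knows
$\sigma$. Here $c_0>0$ is universal.
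\end{Theorem}

\paragraph{An example.}
Let $\XX=\mathbb N=\{1,2,\ldots\}$, and let $G\subset\XX\times\mathbb N$ be a
bipartite graph. The model $\FF_G$ consists of all functions
\[
	c+\sum_{(x,k)\in\MM}10^k\,1_{\{x\}} ,
\]
where $c\in\R$ and $\MM$ is a finite matching in $G$. So some units receive a
bonus, no two bonuses have the same order of magnitude, and $G$ specifies who is
eligible for which bonus.

\begin{Theorem}
\label{thm:example}
No model $\FF_G$ has a $10$-cube.

\noindent
\textbf{(a)} If $G$ is complete, then $M_n(\FF_G,0)\ge1/32$ for all $n\ge2$.

\noindent
\textbf{(b)} For every $\beta>0$ there is a graph $G$ such that
$\sdim(\FF_G)<\infty$ and $M_n(\FF_G,0)\ge n^{-\beta}$ for all large $n$.
\end{Theorem}

By part~(a), consistency in the Gaussian scenario does not imply
distribution-free consistency. Part~(b) shows that the exponent in
Theorem~\ref{thm:main} has to depend on the model. Both lower bounds hold even if
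the error distribution is known.

%=================================================
\section{Confidence bounds for arbitrary fits}
\label{sec:Confidence}
%=================================================

For many familiar models a simpler argument gives more. Let $\mathcal D$ be the
family of all sets $\{i:f(X_i)>g(X_i)\}$ with $f,g\in\FF$, and let $D$ be its
Vapnik--Chervonenkis dimension. For a permutation $\pi$ define
\[
	T(\pi) \ := \ \max_{A\in\mathcal D}\ \max_{1\le k\le n}\
		\bigl|\#\{i\in A:\pi_i\le k\}-k\,\#A/n\bigr| .
\]

\begin{Theorem}
\label{thm:confidence}
Let $\gamma<1/2$. For every $\hat f\in\FF$, the ranks $\hat R$ of its residuals
satisfy
\[
	\max_k\ \#\{i:\hat R_i\le k<R_i\} \ \le \ T(\hat R)+T(R) .
\]
Moreover, $\Ex T(R)\le C\sqrt{Dn}$, and a fit in $\Theta$ minimising $T(\hat R)$
satisfies $\Ex L(\hat R,R)\le C\sqrt{D/n}$, where $C$ is universal.
\end{Theorem}

Here $T(\hat R)$ is observed, and the distribution of $T(R)$ is known because $R$
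is a uniform random permutation. Replacing $T(R)$ with an upper quantile gives a
finite-sample confidence bound for the number of units wrongly placed among the
bottom $k$. It holds simultaneously for all $k$ and all fits, however obtained.
The statistic $T$ is a relative of the regression depth of Rousseeuw and Hubert
(1999). Lee and Ren (2026) give distribution-free bounds for a different target,
the ranks of future responses.

For instance, $D=O(s\log(ep/s))$ for linear regression with an intercept and any
$s$ out of $p$ covariables. For ReLU networks with $w$ weights and $\ell$ layers,
$D=O(w\ell\log w)$ by Bartlett et al.\ (2019).

\paragraph{Convex models.}
If $\FF$ is convex, then for any $\gamma\in[0,1/5]$ we have $M_n(\FF,\gamma)\to0$
if, and only if, $\FF$ spans a space of finite dimension $p$. Indeed, in that case
$D\le p$. Otherwise there are designs of any size for which $\FF(\X)$ has an
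interior point, and this yields arbitrarily large cubes.

%============================
\section{Technical arguments}
\label{sec:Proofs}
%============================

We write $[n]:=\{1,\ldots,n\}$. Cubes and shuffles of a nonempty set
$\UU\subset\R^n$ are defined as before, with $d$ coordinates of $u\in\UU$ in place
of the numbers $f(x_i)-f_*(x_i)$. Constants $C$ depend at most on $d$.

We start with three general lemmas. Part~(a) of the first one is the
disambiguation theorem of Alon et al.\ (2021), whose short proof we reproduce.

\begin{Lemma}
\label{lem:cubes}
\textbf{(a)} Suppose that $\UU$ has no $d$-cube with the separated intervals
$J_0,J_1$. Then there is a family $\mathcal A$ of subsets of $[n]$ with
$\log\#\mathcal A\le2d\log^2(n+1)$ such that for each $u\in\UU$ some
$A\in\mathcal A$ contains $\{i:u_i\in J_1\}$ and is disjoint from
$\{i:u_i\in J_0\}$.

\noindent
\textbf{(b)} Suppose that $\UU$ has no $d$-cube. Let $\rho>0$, and let $W$ be a
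union of $w\ge1$ cells $[a\rho,(a+1)\rho]$, $a\in\Z$. Then there is a set
$\GG\subset(W\cap\rho\Z)^n$ with $\log\#\GG\le dw^2\log^2(n+1)$ such that for each
$u\in\UU$ some $g\in\GG$ satisfies $|u_i-g_i|\le\rho$ whenever $u_i\in W$.
\end{Lemma}

\begin{proof}[\bf Proof]
For $\mathcal V\subset\UU$ let $N(\mathcal V)$ be the number of index sets on which
$\mathcal V$ realises all $(J_0,J_1)$-patterns. Then $1\le N(\mathcal V)\le(n+1)^d$
for nonempty $\mathcal V$. With $\mathcal V_{is}:=\{v\in\mathcal V:v_i\in J_s\}$ we
have $N(\mathcal V_{i0})+N(\mathcal V_{i1})\le N(\mathcal V)$. For if a set is
counted twice on the left, then both this set and its union with $\{i\}$ are
counted on the right.

Given $u$, start with $\mathcal V=\UU$. For $i=1,\ldots,n$ in turn, record the label
$s$ maximising $N(\mathcal V_{is})$, with $s=0$ in case of a tie. If
$u_i\in J_{1-s}$, correct the label and replace $\mathcal V$ with
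$\mathcal V_{i,1-s}$. Each correction at least halves $N(\mathcal V)$, so there are
at most $d\log_2(n+1)$ of them. Their positions determine all labels. This
proves~(a).

For (b), apply (a) to each of the at most $w^2/2$ pairs of disjoint cells. At every
index $i$ this selects a winner from each pair, and a cell containing $u_i$ never
loses. The cells which never lose intersect pairwise, so they have a common
endpoint $g_i$. If there is no such cell, let $g_i$ be a fixed point of
$W\cap\rho\Z$.
\end{proof}

The next lemma says that a set without shuffles matches only a small part of a
random permutation. Its proof combines the counting argument of K\H{o}v\'ari, S\'os
and Tur\'an (1954) with the device of removing dependence by conditioning, as used
by Raghavendra and Tan (2012).

\begin{Lemma}
\label{lem:shuffles}
For $d\ge2$ and $\alpha=1/(31d^2)$ there is a $\tau_d>0$ with the following
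property. Let $1/n\le\tau\le\tau_d$ and $\KK\subset[n]$. Let $J_k$, $k\in\KK$, be
compact intervals such that at most $\tau n^2$ ordered pairs of them are not
separated. Suppose that $\UU$ has no $d$-shuffle consisting of these intervals. If
$R$ is a uniform random permutation of $[n]$, then with probability at least
$1-e^{-\sqrt n}$,
\[
	\#\{i:R_i\in\KK,\ u_i\in J_{R_i}\} \ \le \ \tau^\alpha n
	\quad\text{for all } u\in\UU .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Call a tuple of points $(i,k)\in[n]^2$ \textsl{feasible} if there is one $u\in\UU$
such that $k\in\KK$ and $u_i\in J_k$ for all of them. Let $\mu$ be the uniform
distribution on $[n]^2$, and put
\[
	\eta:=\tau^{1/(30d^2)} , \qquad \lambda:=\log(1/\eta) , \qquad
	m:=\lceil e^4\eta n\rceil .
\]
If $\tau_d$ is small, then $\max(4d,\sqrt n)\le m\le\tau^\alpha n$ and
$\lambda/m\le\sqrt\tau$. We claim that the set of feasible $m$-tuples has
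$\mu^{\otimes m}$-probability at most $\eta^m$. Since $n!/(n-m)!\ge(n/e)^m$, the
expected number of feasible $m$-subsets of $\{(i,R_i):i\in[n]\}$ is then at most
$(en/m)^me^{2m}\eta^m\le e^{-m}$, and the lemma follows.

Suppose the claim is false, and let $(Z_1,\ldots,Z_m)$ be uniform on the feasible
tuples. This sequence is exchangeable. With $H$ denoting entropy, the numbers
\[
	h_j \ := \ \log(n^2)-H(Z_{j+1}\,|\,Z_1,\ldots,Z_j) , \qquad 0\le j<m ,
\]
are therefore nonnegative and nondecreasing, and their sum is less than $m\lambda$.
Thus $h_j\le2\lambda$ for $j\le m/2$, and $h_{j+d}-h_j\le8d\lambda/m$ for some
$j\le m/2-d$. Given $Z_1,\ldots,Z_j$, let $\nu$ be the law of $Z_{j+1}$ and $\nu_d$
the law of $(Z_{j+1},\ldots,Z_{j+d})$. The Kullback--Leibler divergences satisfy
\[
	\Ex\mathrm{KL}(\nu\|\mu)=h_j\le2\lambda , \qquad
	\Ex\mathrm{KL}(\nu_d\|\nu^{\otimes d})=\sum_{l=0}^{d-1}(h_{j+l}-h_j)
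		\le\frac{8d^2\lambda}m .
\]
Fix an outcome for which both divergences are at most three times these bounds.
As $\nu_d$ is supported by feasible tuples,
\[
	\nu^{\otimes d}(\text{not feasible})
	\ \le \ -\log\nu^{\otimes d}(\text{feasible})
	\ \le \ 24d^2\sqrt\tau .
\]
The set $G:=\{z:\nu(z)\ge\mu(z)/2\}\subset[n]\times\KK$ has $\nu(G)\ge1/2$. From
$6\lambda\ge\nu(G)\log(1/\mu(G))-\log2$ we obtain $\mu(G)\ge\eta^{12}/4$.

Now draw $i_1,\ldots,i_d,k_1,\ldots,k_d$ independently and uniformly from $[n]$. By
two applications of Jensen's inequality, all $d^2$ points $(i_a,k_b)$ lie in $G$
with probability at least
\[
	\mu(G)^{d^2} \ \ge \ 4^{-d^2}\tau^{2/5} .
\]
The probability that this happens and two of the $J_{k_b}$ are not separated is at
most $d^2\tau$. The probability that it happens and $(i_a,k_{\pi(a)})_{a=1}^d$ is
not feasible for some permutation $\pi$ is at most $d!\,2^d\cdot24d^2\sqrt\tau$,
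because $\mu\le2\nu$ on $G$. For small $\tau_d$ some outcome remains. It is a
$d$-shuffle, a contradiction.
\end{proof}

The third lemma shows that cutting a distribution into pieces and translating
them by independent amounts cannot increase concentration within the pieces. It
also quantifies the loss.

\begin{Lemma}
\label{lem:pieces}
Let $\omega$ and $I$ be independent random variables, where $I\in[n]$. Let
$V=V(\omega)\in\R$, $B=B(\omega,I)\in\{0,1,\ldots,m\}$ and $g^1,\ldots,g^m\in\R^n$,
and put $S:=g^B_I$ if $B\ne0$. Primes denote an independent copy. Then
\[
	\Delta \ := \ \Ex\kappa(V-V')-\Ex\bigl(\kappa(V-S-V'+S')\,1_{[B=B'\ne0]}\bigr)
	\ \ge \ 0 .
\]
Moreover, for $0<s\le1$ and all integers $N\ge1$,
\[
	\Pr\bigl(B=B'\ne0,\ |V-V'|\le1,\ s\le|S-S'|\le1\bigr)
	\ \le \ C\Bigl(N^2\Delta+\frac1{Ns}\Bigr) .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
The kernel $\kappa$ is positive definite, so
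$\langle\mu,\nu\rangle:=\iint\kappa(x-y)\,\mu(dx)\nu(dy)$ is a translation invariant
inner product of finite signed measures. For $b\ge1$ let
$A_{bi}:=\{\omega:B(\omega,i)=b\}$ and
\[
	\mu_{bi}:=\Pr(\omega\in A_{bi},\,V-g_i^b\in\cdot) , \qquad
	c_{bi}:=\Ex\bigl(\kappa(V-V')1_{[\omega\in A_{bi},\,\omega'\notin A_{bi}]}\bigr) .
\]
For each $i$ the sets $A_{bi}$ are disjoint, whence
$\Ex\kappa(V-V')\ge\sum_b(\|\mu_{bi}\|^2+c_{bi})$. The second term of $\Delta$
equals $\Ex\sum_b\langle\mu_{bI},\mu_{bI'}\rangle$. Consequently,
\begin{equation}
\label{eq:Delta}
	2\Delta \ \ge \ \Ex\sum_b\Delta_b(I,I')
	\quad\text{with}\quad
	\Delta_b(i,j):=\|\mu_{bi}-\mu_{bj}\|^2+c_{bi}+c_{bj}\ge0 .
\end{equation}

Fix $b,i,j$ such that $h:=g_i^b-g_j^b$ satisfies $s\le|h|\le1$. Let
$\nu:=\Pr(\omega\in A_{bi}\cap A_{bj},\,V\in\cdot)$, and let $\nu^h$ be its
translate by $h$. If $\omega\in A_{bi}$ and $\omega'\in A_{bj}$, then both lie in
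$A_{bi}\cap A_{bj}$, or $\omega'\notin A_{bi}$, or $\omega\notin A_{bj}$. This gives
\begin{equation}
\label{eq:close}
	\Pr(\omega\in A_{bi},\,\omega'\in A_{bj},\,|V-V'|\le1)
	\ \le \ e\,(\|\nu\|^2+c_{bi}+c_{bj}) .
\end{equation}
Since $\kappa(x-h)\le e\kappa(x)$, it also gives
$\langle\mu_{bi},\mu_{bj}\rangle\le\langle\nu,\nu^h\rangle+e(c_{bi}+c_{bj})$.
Together with $\|\nu\|\le\min(\|\mu_{bi}\|,\|\mu_{bj}\|)$ we get
$\|\nu-\nu^h\|^2\le2e\Delta_b(i,j)$.

The average $\bar\nu:=N^{-1}\sum_{k=1}^N\nu^{kh}$ satisfies
$\|\nu-\bar\nu\|\le N\|\nu-\nu^h\|$. It also satisfies
$\|\bar\nu\|^2\le4\nu(\R)^2/(Ns)$, because $\sum_{k\in\Z}\kappa(x+kh)\le4/s$ for
all $x$. Hence
\[
	\|\nu\|^2 \ \le \ 4eN^2\Delta_b(i,j)+\frac{8\Pr(\omega\in A_{bi})}{Ns} .
\]
Insert this into \eqref{eq:close}, sum over $b$, average over $i$ and $j$, and use
\eqref{eq:Delta}.
\end{proof}

\paragraph{Setting for the upper bound.}
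Let $\sdim(\FF)<d$ and $\gamma\le1/5$, and let $\alpha,\rho,t$ be as in
\eqref{eq:parameters}. We may assume that $n$ exceeds any given constant depending
on $d$. We condition on the order statistics $e_1<\cdots<e_n$ of the errors, so
that $\eps_i=e_{R_i}$ with a uniform permutation $R$. Put
$\Gamma_k:=\min_{l\ne k}|e_k-e_l|$. Choose $\theta_o\in\Theta$ within
$\min_k\Gamma_k/20$ of $f_o(\X)$ in the maximum norm, and let
\[
	z:=\Y-\theta_o , \qquad \UU:=\FF(\X)-\theta_o .
\]
The set $\UU$ does not depend on $R$. It is closed under addition of constants and
has no $d$-cube and no $d$-shuffle. Every residual vector equals $z-u$ for some
$u\in\UU$. Furthermore,
\begin{equation}
\label{eq:z}
	|z_i-e_{R_i}|\le\frac{\Gamma_{R_i}}4 ,
	\quad\text{whence}\quad
	\frac12\le\frac{z_i-z_j}{\eps_i-\eps_j}\le\frac32 \quad (i\ne j) .
\end{equation}
`With high probability' means outside an event of probability at most
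$e^{-n^{1/3}}$. The \textsl{share} of a set of ordered pairs is its cardinality
divided by $n^2$. A \textsl{scale} is a number $2^k$, $k\in\Z$.

We shall use the following fact twice. For any $r\in\R^n$,
\begin{equation}
\label{eq:scales}
	\#\bigl\{\text{scales }\sigma:\ \sigma/2<|r_i-r_j|\le\sigma
		\text{ for a pair which is not $\tau$-sparse}\bigr\}
	\ \le \ 3/\tau^2 .
\end{equation}
Indeed, for each such scale a share of at least $\tau^2$ of all pairs has its
distance in $(\sigma/4,2\sigma]$, and no number lies in more than three of these
intervals.

\begin{Lemma}
\label{lem:sparse}
Let $1/n\le\tau\le\tau_d/144$. With high probability, for all $u\in\UU$, the pairs
which are $\tau$-sparse for $z$ and satisfy $1/n\le|u_i-u_j|/|z_i-z_j|\le3$ have
share at most $C\tau^\alpha\log n$.
\end{Lemma}

\begin{proof}[\bf Proof]
By symmetry it suffices to count pairs for which the interval around $z_i$
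contains fewer than $\tau n$ components. Fix the rank $k=R_j$ and put
$q:=\lceil\tau n\rceil$. By \eqref{eq:z}, $R_i$ belongs to
\[
	\KK \ := \ \bigl\{l\ne k:\ l+q>n \ \text{ or } \ e_{l+q}-e_l>|e_l-e_k|/12\bigr\} .
\]
Let $s_l:=\lfloor\log_2|e_l-e_k|\rfloor$. The values $e_l$ with $s_l=s$ are covered
by $24$ intervals of length $2^s/12$. Each of them contains at most $q$ values with
$l\in\KK$, as one sees by considering the smallest one.

For our pairs, $u_i-u_j$ lies in $J_{R_i}$, where
$J_l:=\pm[2^{s_l+h},2^{s_l+h+1}]$, for one of $O(\log n)$ choices of the sign and
the integer $h$. For a fixed choice, $J_l$ and $J_{l'}$ are separated if
$|s_l-s_{l'}|\ge2$. Thus at most $72qn\le144\tau n^2$ pairs in $\KK^2$ fail to be
separated. Since $(u_i-u_j)_{i=1}^n\in\UU$, the assertion follows from
Lemma~\ref{lem:shuffles} and a union bound over $k$, $h$ and the sign.
\end{proof}

\begin{Lemma}
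\label{lem:concentration}
Let $\Sigma$ be the set of scales $\sigma$ such that
$\sigma/n\le|e_k-e_l|\le n\sigma$ for some $k,l$. With high probability, the
following holds for all $u\in\UU$.

\noindent
\textbf{(a)} $Q_\sigma(z-u)\le Q_\sigma(z)+\sqrt\rho$ for all scales $\sigma$.

\noindent
\textbf{(b)} If $\sigma\in\Sigma$, $Q_\sigma(z-u)\ge Q_\sigma(z)-\sqrt\rho$ and
$0<s\le1/2$, then the pairs with $|z_i-z_j|\le\sigma/2$ and
$s\sigma\le|u_i-u_j|\le\sigma/2$ have share at most $C\rho^{1/6}/s$.
\end{Lemma}

\begin{proof}[\bf Proof]
Since $\#\Sigma=O(n^2\log n)$, we may first treat a single $\sigma\in\Sigma$ with
failure probability $O(e^{-\sqrt n})$. We rescale so that $\sigma=1$.

\smallskip
\textsl{Step 1: Light values cannot be gathered.}
Let $\tau:=\rho^{3/\alpha}$. Call a rank $k$ \textsl{heavy} if at least $\tau n$
values $e_l$ lie within distance $\rho$ of $e_k$, and \textsl{light} otherwise. For
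light $k$ let $J_k$ have centre $e_k$ and radius $1/\rho+\Gamma_k/4$. Two of these
intervals are separated if $|e_k-e_l|\ge12/\rho$. An interval of length $\rho$
contains fewer than $\tau n$ light values. So at most
$24\rho^{-2}\tau n^2\le\rho^{2/\alpha}n^2$ pairs are not separated. By
Lemma~\ref{lem:shuffles} and \eqref{eq:z} we may assume that
\begin{equation}
\label{eq:light}
	\#\{i:R_i\text{ is light},\ |z_i-u_i|\le1/\rho\} \ \le \ \rho^2n
	\quad\text{for all } u\in\UU .
\end{equation}

\textsl{Step 2: Blocks.}
Let $u\in\UU$ and $r:=z-u$. Partition $\R$ into intervals of length $m:=1/\rho$. A
randomly shifted partition separates $r_i$ and $r_j$ with probability at most
$\rho|r_i-r_j|$. Hence for some shift, pairs in different intervals contribute at
most $\rho$ to $Q_1(r)$. Pairs within intervals containing fewer than $\rho n$
residuals contribute at most $\rho$ as well. The other intervals are called blocks.
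There are at most $m$ of them, with centres $c_1,c_2,\ldots$

Put $B_i:=b$ if $r_i$ lies in block $b$ and $R_i$ is heavy, and $B_i:=0$ otherwise.
By \eqref{eq:light}, applied to the vectors $u+c_b$, all blocks together contain
at most $\rho n$ units with light rank. Thus
\begin{equation}
\label{eq:blocks}
	\frac1{n^2}\sum_{i,j}\kappa(r_i-r_j)\bigl(1-1_{[B_i=B_j\ne0]}\bigr) \ \le \ 4\rho .
\end{equation}

Let $W$ be the union of $[0,\rho]$ and all cells $[a\rho,(a+1)\rho]$ within
distance $2/\rho$ of a heavy value. Any set of heavy values with mutual distances
above $2\rho$ has at most $1/\tau$ members. So $W$ consists of
$w\le C\rho^{-2}\tau^{-1}\le n^{1/6}$ cells. Let $\GG$ be as in
Lemma~\ref{lem:cubes}(b), and let $v_k$ be a point of $\rho\Z$ closest to $e_k$.
Neither depends on $R$ or $u$.

If $B_i=b\ne0$, then $\Gamma_{R_i}\le\rho$ and $u_i+c_b\in W$. Hence there are
$g^1,\ldots,g^m\in\GG$ such that
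\begin{equation}
\label{eq:round}
	|z_i-v_{R_i}|\le\rho \quad\text{and}\quad |u_i+c_b-g_i^b|\le\rho
	\qquad\text{whenever } B_i=b\ne0 .
\end{equation}

\textsl{Step 3: Passing to independent variables.}
Let $\phi_i:=(v_{R_i},B_i,g_i^{B_i})$ if $B_i\ne0$, and $\phi_i:=0$ otherwise. These
take values in a fixed set $\Phi$ with at most $1+4w^2m$ elements. Let $\hat P$ be
their empirical distribution. Note that $\phi_i\in\Phi(i,R_i)$, where
\[
	\Phi(i,k):=\{0\}\cup\{(v_k,b,g_i^b):b\in[m]\} \ \text{ for heavy } k ,
	\qquad \Phi(i,k):=\{0\} \ \text{ for light } k .
\]
Let $I$ and $K$ be independent and uniform on $[n]$. The laws of all randomised
selections from $\Phi(I,K)$ form a compact convex set $\mathcal P$. For
$\psi:\Phi\to[-1,1]$ and $\Psi(i,k):=\max_{\Phi(i,k)}\psi$,
\begin{equation}
\label{eq:dual}
	\int\psi\,d\hat P-\max_{P\in\mathcal P}\int\psi\,dP
	\ \le \ \frac1n\sum_i\Psi(i,R_i)-\frac1{n^2}\sum_{i,k}\Psi(i,k) .
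\end{equation}
For fixed $\psi$ and $g^1,\ldots,g^m$, the right-hand side has mean zero, and a
transposition of $R$ changes it by at most $4/n$. By the Azuma--Hoeffding
inequality for permutations (Maurey 1979), it exceeds $\rho$ with probability at
most $\exp(-n\rho^2/32)$. The number of choices of $(g^b)_b\in\GG^m$ and of $\psi$
with values in $\rho\Z$ is at most $e^{\sqrt n}$, whereas $n\rho^2\ge n^{0.99}$.

So we may assume that \eqref{eq:dual} is at most $3\rho$ for all $(g^b)_b$ and all
$\psi$. By the minimax theorem, some $P\in\mathcal P$ then satisfies
\begin{equation}
\label{eq:TV}
	\sum_{\phi\in\Phi}|\hat P(\phi)-P(\phi)| \ \le \ 3\rho .
\end{equation}

\textsl{Step 4: Conclusion for $\sigma\in\Sigma$.}
Apply Lemma~\ref{lem:pieces} to the selection defining $P$. Here $\omega$ consists
of $K$ and the randomisation, and $V=v_K$. The empirical distribution functions of
$z$ and of the errors differ by at most $1/n$, and $\kappa$ is $1$-Lipschitz with
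total variation $2$. Therefore $\Ex\kappa(V-V')\le Q_1(z)+4/n+\rho$. By
\eqref{eq:blocks}, \eqref{eq:round} and \eqref{eq:TV}, the second term of $\Delta$
is at least $Q_1(r)-14\rho$. Hence
\begin{equation}
\label{eq:Q}
	0 \ \le \ \Delta \ \le \ Q_1(z)-Q_1(r)+16\rho .
\end{equation}
This proves (a) for $\sigma\in\Sigma$.

In (b) we have $\Delta\le2\sqrt\rho$, and we may assume that $s\ge4\rho$. The pairs
in question satisfy $|r_i-r_j|\le1$. By \eqref{eq:blocks}, all but a share of
$4e\rho$ have $B_i=B_j=b$ for some $b\ne0$. For those, \eqref{eq:round} gives
$|v_{R_i}-v_{R_j}|\le1$ and $s/2\le|g_i^b-g_j^b|\le1$. Now (b) follows from
\eqref{eq:TV} and Lemma~\ref{lem:pieces} with $N=\lceil\rho^{-1/6}\rceil$.

\smallskip
\textsl{Step 5: The remaining scales.}
Let $\sigma\notin\Sigma$. If $\sigma>\max\Sigma$, then $Q_\sigma(z)\ge1-2/n$, and (a)
is obvious. Otherwise let $\sigma'$ be the next larger element of $\Sigma$. No
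distance $|e_k-e_l|$ lies in $[\sigma/n,n\sigma'/2]$, so
$Q_{\sigma'}(z)\le Q_\sigma(z)+2/n$. As $Q_\sigma(r)\le Q_{\sigma'}(r)$, assertion
(a) follows from \eqref{eq:Q} at scale $\sigma'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(a)]
We work on the event where Lemma~\ref{lem:concentration} holds and
Lemma~\ref{lem:sparse} holds for $\tau=t$ and $\tau=t^{4/\alpha}$. Then $z$ is
acceptable. Indeed, (A) is Lemma~\ref{lem:concentration}(a). The pairs counted in
(B) have $|u_i-u_j|/|z_i-z_j|\in[1/2,3/2]$, so their share is at most
$Ct^\alpha\log n\le t^{\alpha/2}$.

Let $r=z-u$ be any acceptable vector. Taking $z$ as its competitor shows that
\begin{equation}
\label{eq:accept}
	Q_\sigma(z)-Q_\sigma(r) \ \le \ \sqrt\rho \quad\text{for all scales } \sigma .
\end{equation}
Call a pair with $i\ne j$ small, moderate or large according as
$|u_i-u_j|/|z_i-z_j|$ lies in $[0,t^3)$, $[t^3,3]$ or $(3,\infty)$. Small pairs are
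ordered correctly.

By Lemma~\ref{lem:sparse}, moderate pairs which are $t^{4/\alpha}$-sparse for $z$
have share at most $Ct^4\log n$. By \eqref{eq:scales}, the other moderate pairs
satisfy $\sigma/16<|z_i-z_j|\le\sigma/8$ for one of at most $3t^{-8/\alpha}$ scales
$\sigma\in\Sigma$. Apply Lemma~\ref{lem:concentration}(b) with $s=t^3/16$, and note
that $\rho^{1/6}=t^{9/\alpha}$. The share of all moderate pairs is thus at most
\[
	Ct^4\log n+Ct^{1/\alpha-3} \ \le \ t^3 .
\]

Large pairs satisfy $|z_i-z_j|\le|r_i-r_j|/2$. By (B), those which are $t$-sparse
for $r$ have share at most $t^{\alpha/2}$. By \eqref{eq:scales}, the others satisfy
$\sigma/2<|r_i-r_j|\le\sigma$ for one of at most $3t^{-2}$ scales. Fix such a scale
and consider the summands
\[
	\kappa\bigl((z_i-z_j)/\sigma\bigr)-\kappa\bigl((r_i-r_j)/\sigma\bigr)
\]
of \eqref{eq:accept}. For a large pair at this scale the summand is at least
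$\min_{1/2\le y\le1}(e^{-y/2}-e^{-y})>1/6$. It is nonnegative for all other large
pairs, at least $-t^3$ for small pairs, and at least $-1$ for moderate pairs. So
the large pairs at this scale have share at most $6(\sqrt\rho+2t^3)\le18t^3$.

Altogether the misordered pairs have share at most $t^{\alpha/2}+55t$, and
$t^{\alpha/2}\le n^{-\alpha^3/2160}$. The exceptional event has probability at most
$3e^{-n^{1/3}}$, uniformly in the order statistics.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(b)]
Fix $n$ and $\lambda\in(0,1)$, and let $q:=\lceil2/\lambda\rceil$.

\textsl{Arbitrarily large cubes.}
We first find an $n$-cube whose intervals are at most $\lambda$ times as long as
their gap. Take an $N$-cube and cut each $J_s$ into $q$ equal parts $J_s^h$. Suppose
that no pair $(J_0^h,J_1^{h'})$ carries an $n$-cube. For a function realising the
pattern $s\in\{0,1\}^N$, Lemma~\ref{lem:cubes}(a) provides sets $A_{hh'}$ such that
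$\{i:s_i=1\}=\bigcup_{h'}\bigcap_hA_{hh'}$. Thus $N\log2\le2q^2n\log^2(N+1)$, which
is false for large $N$.

Take the points of the refined cube as the design. After a change of location and
scale we may assume that $0\in J_0$ and $1\in J_1$. Let $S_i\sim\mathrm{Bin}(1,1/2)$
and $\zeta_i\sim\mathrm{Unif}[0,1]$ be independent. In a first scenario, $f_o$ is a
function realising the random pattern $S$, and $\eps_i=\zeta_i$. In a second
scenario, $f_o=f_*$ and $\eps_i=S_i+\zeta_i$.

As $\lambda\to0$, the joint law of $\Y-f_*(\X)$ and $R$ in the first scenario
converges in total variation to that of $S+\zeta$ and the ranks of $\zeta$. So in
the limit both scenarios produce the same data, while their true rankings have
expected distance $1/4$. By the triangle inequality for $L$, one of the two risks
is at least $1/8$.

\smallskip
\textsl{Arbitrarily large shuffles.}
Fix $m\ge n$. Take an $N$-shuffle and cut each $J_l$ into $q$ equal parts $J_l^h$.
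A function realising a permutation uses the same $h$ for at least $N/q$ points.
For large $N$, Lemma~\ref{lem:shuffles} with $(N,m,1/N)$ in place of $(n,d,\tau)$
therefore shows that for some $h$, an $m$-shuffle can be formed from the intervals
$J_l^h$. Call its intervals $J_1,\ldots,J_m$, and let $a_l$ be the distance from
$J_l$ to the others. Then $J_l$ has length at most $\lambda a_l$.

Take $n$ points of this shuffle as the design and pick $v_l\in J_l$. Let $K_i$ be
uniform on $[m]$ and $\zeta_i$ uniform on $[0,\lambda\min_la_l]$, all independent.
On the event $\Omega$ that the $K_i$ are distinct, choose $f_K\in\FF$ with
$(f_K-f_*)(X_i)\in J_{K_i}$ for all $i$. Off $\Omega$ put $f_K:=f_*$.

In the first scenario, $f_o=f_K$, $\eps_i=\zeta_i$ and $\delta_i=0$. In the second,
\[
	f_o=f_* , \qquad \eps_i=v_{K_i}+\zeta_i , \qquad
	\delta_i=1_\Omega\bigl((f_K-f_*)(X_i)-v_{K_i}\bigr) .
\]
This complies with \eqref{eq:model} if $\lambda/(1-\lambda)\le\gamma$. On $\Omega$
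both scenarios produce the same data, and given $\Omega$ their true rankings are
independent and uniform. So one of the two risks is at least $\Pr(\Omega)/4$, which
tends to $1/4$ as $m\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Gauss}]
Suppose there is no $d$-cube. We may assume that $\sigma=1$. Let
$\UU:=\FF(\X)-f_o(\X)$ and $\rho:=1/\lceil n^{1/8}\rceil$, and apply
Lemma~\ref{lem:cubes}(b) with $W=[-1/\rho,1/\rho]$. If $u\in\UU$ has Euclidean norm
$\|u\|\le5\sqrt n$, then at most $25\rho^2n$ of its components lie outside $W$, and
there $|u_i-g_i|\le2|u_i|$. By the Cauchy--Schwarz inequality,
\[
	\eps^\top u \ \le \ \max_{g\in\GG}\eps^\top g+\rho\sum_i|\eps_i|
		+10\sqrt n\,\Bigl(25\rho^2n\sum_i\eps_i^4\Bigr)^{1/4} .
\]
The maximum is $O_p(\rho^{-3}\sqrt n\log n)$, so the right-hand side is $o_p(n)$.

With probability tending to one, $\|\eps\|\le2\sqrt n$. Then every $u\in\UU$ with
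$\|\eps-u\|^2\le2\|\eps\|^2$ has $\|u\|\le5\sqrt n$, and so
$\|\eps-u\|^2\ge\|\eps\|^2+\|u\|^2-o_p(n)$. Thus the infimum is positive with
probability tending to one, and the fits in question satisfy $\|u\|^2=o_p(n)$. For
any $a>0$, a misordered pair has $|\eps_i-\eps_j|\le2a$ or $\max(|u_i|,|u_j|)>a$.
Hence $L(\hat R,R)\le2a+o_p(1)$. All these bounds are uniform in $\X$ and $f_o$.

If there are arbitrarily large cubes, use the first scenario for cubes from the
previous proof with $\zeta_i\sim\mathcal N(0,1)$. In the limit one observes the
independent variables $S_i+\zeta_i$. Whenever two of them differ by less than one,
both orders of $\zeta_i$ and $\zeta_j$ have positive posterior probability. So the
Bayes probability of misordering a given pair is a positive constant not depending
on $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:example}]
Let $f,f_*\in\FF_G$, and suppose that $f-f_*$ maps $x$ and $x'$ into separated
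intervals $J$ and $J'$ with gap $a$. The difference of the two values has modulus
in $[a,5a]$. It is a signed sum of at most four powers $10^k$, where $k$ is matched
to $x$ or $x'$ by $f$ or $f_*$. The largest exponent which does not cancel belongs
to
\[
	\KK(J,J') \ := \ \{k:a/4\le10^k\le8a\} ,
\]
a set of at most two consecutive integers. For given $f$ and $f_*$, each $k$ is
matched to at most two points. So at most four disjoint pairs of points can lead to
the same set $\KK(J,J')$. This rules out $10$-cubes.

Next consider a $d$-shuffle and group its intervals into $\lfloor d/2\rfloor$ pairs.
They lead to at least $\lfloor d/2\rfloor/4$ different sets $\KK(J,J')$. Any two of
the $d$ points can be sent to $J$ and $J'$, so all points but at most one have a
neighbour in $\KK(J,J')$. An integer lies in at most three of these sets. Hence at
least $\lfloor d/2\rfloor/12$ integers have $(d-1)/2$ or more neighbours among the
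$d$ points. By K\H{o}v\'ari, S\'os and Tur\'an (1954), $G$ then contains the complete
bipartite graph $K_{s,s}$ once $d$ is large in terms of $s$. Thus
$\sdim(\FF_G)<\infty$ if $G$ contains no $K_{s,s}$.

For the lower bounds, suppose that distinct points $X_1,\ldots,X_n$ each have at
least $\max(\eta N,2n)$ neighbours in a set $\KK$ of $N$ integers. Let
$\eps_i=\zeta_i+V_i$ with independent summands, where
$\zeta_i\sim\mathrm{Unif}[0,1]$, $\Pr(V_i=0)=1/2$, and $\Pr(V_i=10^k)=1/(2N)$ for
$k\in\KK$. Let $f_o$ be given by $c=0$ and an independent random matching $\MM$
between the $X_i$ and $\KK$, chosen with probability proportional to $N^{-\#\MM}$.
Each $X_i$ is unmatched with probability at least $1/2$.

Fix $i\ne j$. Consider the event that $X_i$ is unmatched, $V_i=10^k$ for an
unmatched neighbour $k$ of $X_i$, $V_j=0$ and $\zeta_j>\zeta_i$. Its probability is
at least $\frac12\cdot\frac\eta4\cdot\frac14=\eta/32$. On this event, add $(X_i,k)$
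to $\MM$ and set $V_i=0$. This map is injective, preserves probability, leaves $\Y$
unchanged and reverses the order of $\eps_i$ and $\eps_j$. Hence every procedure
misorders the pair with probability at least $\eta/32$.

Part (a) follows with $\eta=1$. For (b), fix an integer $s>\max(4,4/\beta)$. There
are bipartite graphs with $N+N$ vertices, at least $2c_sN^{2-2/s}$ edges and no
$K_{s,s}$, where $c_s>0$ (Erd\H{o}s and Spencer 1974). Let $G$ be the disjoint union
of such graphs for $N=n^2$, $n\ge2$. With $\eta=c_sN^{-2/s}$, at least $\eta N$ points
of the $n$-th graph have $\eta N$ or more neighbours, and $\eta N\ge2n$ for large
$n$. So $M_n(\FF_G,0)\ge c_sn^{-4/s}/32\ge n^{-\beta}$ for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:confidence}]
Let $z:=\Y-f_o(\X)$ and $r:=\Y-\hat f(\X)$, with $k$-th smallest components
$z_{(k)}$ and $r_{(k)}$. The set
\[
	A \ := \ \{i:z_i-r_i>z_{(k)}-r_{(k)}\}
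\]
belongs to $\mathcal D$. It contains every $i$ with $\hat R_i\le k<R_i$ and no $i$
with $R_i\le k<\hat R_i$. Therefore
\[
	m_k:=\#\{i:\hat R_i\le k<R_i\}
	=\#\{i\in A:\hat R_i\le k\}-\#\{i\in A:R_i\le k\}
	\le T(\hat R)+T(R) .
\]
Represent $R$ as the rank vector of independent $U_i\sim\mathrm{Unif}[0,1]$. Since
$[n]\in\mathcal D$,
\[
	T(R) \ \le \ 2\sup_{A\in\mathcal D,\ 0\le y\le1}
		\Bigl|\sum_{i\in A}(1_{[U_i\le y]}-y)\Bigr| .
\]
The sets $A\times[0,y]$ have Vapnik--Chervonenkis dimension $O(D)$. Symmetrisation
and chaining (van der Vaart and Wellner 1996, Chapters 2.2, 2.3 and 2.6) thus give
$\Ex T(R)\le C\sqrt{Dn}$.

Finally, the number of misordered pairs is at most
$\sum_i|\hat R_i-R_i|=2\sum_{k<n}m_k$ (Diaconis and Graham 1977), so
$L(\hat R,R)\le4\max_km_k/n$. Some fit in $\Theta$ has residual ranks $R$. Hence the
minimiser satisfies $T(\hat R)\le T(R)$ and $L(\hat R,R)\le8T(R)/n$.
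\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997).
Scale-sensitive dimensions, uniform convergence, and learnability.
\textsl{J. ACM} \textbf{44}, 615--631.
\item Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC
learnability of partial concept classes. \textsl{Proc. 62nd IEEE FOCS}.
\item Bartlett, P.L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\textsl{J. Mach. Learn. Res.} \textbf{20}(63).
\item Bartlett, P.L., Long, P.M. and Williamson, R.C. (1996). Fat-shattering and
the learnability of real-valued functions. \textsl{J. Comput. System Sci.}
\textbf{52}, 434--452.
\item Diaconis, P. and Graham, R.L. (1977). Spearman's footrule as a measure of
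disarray. \textsl{J. Roy. Statist. Soc. B} \textbf{39}, 262--268.
\item D\"umbgen, L. (2016). (Ab)Using regression for data adjustment. Technical
Report 78, IMSV, University of Bern. arXiv:1202.1964.
\item Erdogmus, D. and Principe, J.C. (2002). An error-entropy minimization
algorithm for supervised training of nonlinear adaptive systems.
\textsl{IEEE Trans. Signal Process.} \textbf{50}, 1780--1786.
\item Erd\H{o}s, P. and Spencer, J. (1974). \textsl{Probabilistic Methods in
Combinatorics.} Academic Press.
\item Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and
regression quantiles. \textsl{Ann. Statist.} \textbf{20}, 305--330.
\item Koul, H.L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in
multiple linear regression. \textsl{Ann. Math. Statist.} \textbf{40}, 1950--1979.
\item K\H{o}v\'ari, T., S\'os, V.T. and Tur\'an, P. (1954). On a problem of
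K.~Zarankiewicz. \textsl{Colloq. Math.} \textbf{3}, 50--57.
\item Lee, Y. and Ren, Z. (2026). Conformal ordering: Distribution-free predictive
inference for orders and ranks. arXiv:2610.40340.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear
models. \textsl{Ann. Statist.} \textbf{24}, 307--335.
\item Maurey, B. (1979). Construction de suites sym\'etriques. \textsl{C. R. Acad.
Sci. Paris A} \textbf{288}, 679--681.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global
cardinality constraints using SDP hierarchies. \textsl{Proc. 23rd ACM-SIAM SODA}.
\item Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. \textsl{J. Amer.
Statist. Assoc.} \textbf{94}, 388--402.
\item van der Vaart, A.W. and Wellner, J.A. (1996). \textsl{Weak Convergence and
Empirical Processes.} Springer.
\item Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of
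relative frequencies of events to their probabilities. \textsl{Theory Probab.
Appl.} \textbf{16}, 264--280.
\end{list}

\end{document}
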